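# Weight decay and loss of rank in the entropically regularized Deep Linear Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** For convex spectral energies, the free energy $F_\beta=E-\beta^{-1}S_N$ of the deep linear network is minimized by multiples of orthogonal matrices. We ask what the entropy selects when $E$ is weight decay. At every depth $N\ge4$ and width $d\ge 2$, each minimizer has rank exactly $d-1$. For $N\ge5$, almost every trajectory of the gradient flow converges to a singular matrix. As $d\to\infty$ with $N\geq 4$, the spectrum of the minimizers converges to a measure with infinitely many atoms $s_j\downarrow0$. For $N\ge12$ we determine its behavior at the origin: the mass of $[0,\sigma]$ is asymptotic to $C\sigma^{2/(N-1)}$, and $\log(1/s_j)\sim\pi\sqrt{2j(N-1)/(N-3)}$.

## 1. Overview

### 1.1. Background

The deep linear network (DLN) of depth $N\ge2$ and width $d\ge2$ represents a real $d\times d$ matrix as a product $X=W_N\cdots W_1$ [2]. Menon and Yu [13] defined its Boltzmann entropy as the logarithm of the volume of the balanced factorizations of $X$. In terms of the singular values $\sigma_i$ of $X$, their formula is

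$$
S_N(X)=\mathrm{const}+\frac12\sum_{i<j}\log h\big(\sigma_i^{2/N},\sigma_j^{2/N}\big),\qquad h(x,y)=\frac{x^N-y^N}{x-y}. \tag{1.1}
$$

Since $h$ is a polynomial, (1.1) extends continuously to rank $d-1$. It equals $-\infty$ at lower rank.

Chen, Kotwal and Menon [6] studied the free energy $F_\beta=E-\beta^{-1}S_N$, $\beta>0$, and its gradient flow in the metric $g^N$ of [3]. When $E$ depends only on the singular values, the flow fixes the singular vectors and reads

$$
\dot\sigma_i=-N\sigma_i^{2-2/N}\,\partial_{\sigma_i}F_\beta. \tag{1.2}
$$

They treat convex energies, such as $E_p=\frac1p\sum\sigma_i^p$ with $p\ge1$, and find that all singular values coincide at the minimum. For these energies the entropy selects perfectly conditioned matrices.

### 1.2. Weight decay

The standard penalty in training is the squared norm of the weights. It is minimized over the factorizations of $X$ by the balanced ones [8, 11], and it induces the energy

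$$
E(X)=\min_{W_N\cdots W_1=X}\ \frac12\sum_{k=1}^N\|W_k\|_F^2=\frac N2\sum_{i=1}^d\sigma_i^{2/N}. \tag{1.3}
$$

This is $E_p$ with $p=2/N$, which lies outside the scope of [6] when $N\ge3$. We ask whether the entropy still keeps $X$ away from the singular matrices. Equivalently, we ask which balanced networks of a given norm have the largest entropy.

From now on $E$ is given by (1.3), and

$$
p=\frac2N,\qquad \alpha=\frac2{N-1},\qquad \sigma_\star=\Big(\frac{d-1}{2\beta}\Big(1-\frac1N\Big)\Big)^{N/2}.
$$

**Theorem 1.1.** *The free energy attains its minimum over the real $d\times d$ matrices.*

1. *If $N=2$ and $d\ge3$, or $N=3$ and $d\ge6$, the minimizers are the matrices $\sigma_\star O$ with $O$ orthogonal.*
2. *If $N=3$ and $d\le5$, or $N\ge4$, every minimizer has rank exactly $d-1$.*
3. *If $N=d=2$, the minimizers are the matrices with $\sigma_1+\sigma_2=2\sigma_\star$.*

For the dynamics, the critical depth is five.

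**Theorem 1.2.** *Let $N\ge5$. Every invertible equilibrium of the gradient flow is linearly unstable. For almost every initial matrix, the solution converges to a matrix of rank $d-1$. Both assertions fail for $N=4$ and $d\ge7$.*

### 1.3. The spectrum at large width

Only one singular value vanishes, but in a wide network a positive fraction of the rescaled spectrum lies in every neighborhood of zero.

**Theorem 1.3.** *Fix $N$ and choose a minimizer for each $d$. The measures $\frac1d\sum_i\delta_{\sigma_i/\sigma_\star}$ converge weakly to a probability measure $\mu_N$ that depends only on $N$. We have $\mu_2=\mu_3=\delta_1$. For $N\ge4$,*

$$
\mu_N=\sum_{j=1}^\infty m_j\delta_{s_j},\qquad m_j>0,\qquad s_1>s_2>\cdots\to0,\qquad \sum_jm_js_j^{-2/N}=\frac{N-1}2. \tag{1.4}
$$

Our main result describes this accumulation at zero.

**Theorem 1.4.** *Let $N\ge12$. There is a constant $C_N\in(0,\infty)$ such that*

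$$
\mu_N([0,\sigma])\sim C_N\,\sigma^{2/(N-1)}\qquad(\sigma\to0). \tag{1.5}
$$

*Moreover,*

$$
\log\frac1{s_j}\sim\pi\sqrt{\frac{2(N-1)}{N-3}\,j}\qquad(j\to\infty). \tag{1.6}
$$

We expect Theorem 1.4 to hold for $4\le N\le11$ as well, but we do not prove this.

**Remark 1.5 (Random matrices).** The Gibbs measure of weight decay on the full parameter space makes $X$ a product of $N$ Gaussian matrices. Its limiting spectrum is described by the Fuss–Catalan law, which has a density and gives mass of order $\sigma^{2/(N+1)}$ to the singular values below $\sigma$ [15]. The measure $\mu_N$ has a different exponent and no density.

### 1.4. Earlier work

The closest work is [6]. Section 8.3 of that paper asks whether the mean-field equilibrium for $E_p$ is a Dirac mass or an extended law like the semicircle, and conjectures the former on the basis of the convex case. Theorem 1.3 shows that neither alternative describes weight decay when $N\ge4$. Complex and quaternionic entropy formulas appear in [7]. Portilheiro, Liebana, Saxe and Orbanz [16] find a bias toward singular matrices for a different entropy, a renormalized volume of the whole noncompact fiber.

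The argument that analyticity forces an optimal measure to be discrete goes back to Smith [18]; see [5] for discrete minimizers of interaction energies. That argument does not locate the atoms. For the Gaussian channel, a counting law was predicted in [1] and recently proved; see [9] and the concurrent work cited there. Those proofs use the Gaussian kernel. Clustering of the form $e^{-c\sqrt j}$ is familiar from rational approximation [14, 20], and our Lemma 5.1 adapts a classical device from the rational interpolation of Markov functions [19, Ch. 6].

### 1.5. Organization of the paper

Section 2 proves Theorems 1.1 and 1.2, and Section 3 proves Theorem 1.3. In Section 4 we estimate the potential of $\mu_N$ in the complex plane. Section 5 factors this potential and derives an identity that counts the atoms. Theorem 1.4 follows in Section 6, and Section 7 records what remains open.

## 2. Minimizers and Gradient Flow at Finite Width

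### 2.1. Overview

We vary the smallest singular value while holding the others fixed. Set $x_i=(\sigma_i/\sigma_\star)^p$. Up to a positive factor and an additive constant, $F_\beta$ equals

$$
\mathcal F_d(x)=\sum_ix_i-\frac{\alpha}{d-1}\sum_{i<j}\log h(x_i,x_j). \tag{2.1}
$$

This function is coercive and continuous from $[0,\infty)^d$ to $(-\infty,\infty]$. It is infinite exactly when at least two coordinates vanish. Hence minimizers exist and have rank at least $d-1$. Variation along rays gives $\sum x_i=d$ at every minimizer or critical point.

Write

$$
k(r)=\log h(r,1),\qquad k'(1)=\frac{N-1}2,\qquad k''(1)=\frac{(N-1)(N-5)}{12}.
$$

**Lemma 2.1.** *If $N\ge4$, then $rk'(r)>k(r)$ on $(0,1]$. If $N\ge5$, then $k''>0$ on $(0,1)$.*

### 2.2. Proof of Theorem 1.1

*Case $N\ge4$.* Suppose a minimizer has $x_1\ge\cdots\ge x_d>0$. As a function of its last coordinate, $\mathcal F_d$ is a constant plus

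$$
\varphi(x)=x-\frac\alpha{d-1}\sum_{j<d}k(x/x_j).
$$

Put $r_j=x_d/x_j\le1$. Since $\varphi'(x_d)=0$, Lemma 2.1 gives

$$
\varphi(x_d)=\varphi(x_d)-x_d\varphi'(x_d)=\frac\alpha{d-1}\sum_{j<d}\big(r_jk'(r_j)-k(r_j)\big)>0=\varphi(0). \tag{2.2}
$$

This contradicts minimality.

*Case $N=2$.* We maximize $\sum_{i<j}\log(x_i+x_j)$ subject to $\sum x_i=d$. By Jensen's inequality, the maximizers are the points with $x_i+x_j=2$ for all $i<j$. This gives both assertions for $N=2$.

*Case $N=3$.* Let $a$ be the largest coordinate of a minimizer, and suppose another coordinate $b$ lies in $(0,a)$. Subtracting their stationarity equations and dividing by $a-b$ gives

$$
\frac1{h(a,b)}=\sum_y\frac{y(a+b-y)+2ab}{h(a,y)\,h(b,y)},
$$

where $y$ runs over the other $d-2$ coordinates. Every summand is positive. If $y\le b$, its numerator exceeds $h(b,y)$, while $h(a,y)\le h(a,b)$. That summand alone would exceed the left side. Thus $b$ is strictly smaller than all other coordinates.

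It follows that every minimizer has the form $(a,\dots,a,ra)$ with $0\le r\le1$ and $a=d/(d-1+r)$. The ratio $r$ must maximize

$$
\psi(r)=k(r)-d\log\Big(1+\frac r{d-1}\Big).
$$

The derivative has the sign of $(1-r)\big((d-2)r-1\big)$, so the maximum occurs only at an endpoint. We have $\psi(0)=0$ and $\psi(1)=\log3-d\log\frac d{d-1}$. The sequence $(d/(d-1))^d$ decreases, and $(5/4)^5>3>(6/5)^6$. Hence $r=0$ for $d\le5$ and $r=1$ for $d\ge6$. ∎

### 2.3. Proof of Theorem 1.2

In the variables $\lambda_i=\sqrt{x_i}$, after a constant change of time, (1.2) is the Euclidean gradient flow of $V(\lambda)=\mathcal F_d(\lambda_1^2,\dots,\lambda_d^2)$. This function is real-analytic on the open set where at most one coordinate vanishes, and its sublevel sets are compact. By Łojasiewicz's theorem [12], every trajectory converges to a critical point in that set.

At a critical point with positive coordinates, the Hessians of $V$ and $\mathcal F_d$ are congruent. If $N\ge5$ and the coordinates are not all equal, Lemma 2.1 gives, for the smallest coordinate $x_d$,

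$$
\partial_{x_d}^2\mathcal F_d=-\frac\alpha{d-1}\sum_{j<d}x_j^{-2}k''(x_d/x_j)<0.
$$

If they are all equal, then $x=\mathbf 1$. The Hessian of $\mathcal F_d$ has eigenvalue $1$ along $\mathbf 1$, and on $\mathbf 1^\perp$ it has eigenvalue

$$
\frac16\Big(5-N-\frac{N+1}{d-1}\Big). \tag{2.3}
$$

So every invertible equilibrium is linearly unstable when $N\ge5$.

For a $C^1$ map with nonsingular Jacobian, the points whose orbits converge to linearly unstable fixed points form a null set [10]. We apply this to the time-one map. Null sets of singular values correspond to null sets of matrices, so almost every limit has rank $d-1$.

For $N=4$ and $d\ge7$, the number (2.3) is positive. Then $x=\mathbf 1$ is a nondegenerate local minimum and attracts an open set. ∎

### 2.4. Proof of Lemma 2.1

Direct differentiation gives

$$
r^2h(r,1)^2k''(r)=\frac12\sum_{i,j=0}^{N-1}\big((i-j)^2-i-j\big)r^{i+j}.
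$$

The coefficient of $r^n$ is $\frac{\ell+1}6\big(\ell(\ell+2)-3n\big)$, where $\ell=\min(n,2N-2-n)$. For $n\le N-1$ the last factor equals $n(n-1)$. After that it decreases, and it ends at a negative value. By Descartes' rule, $k''$ has exactly one positive zero, where it changes from positive to negative.

If $N\ge5$, then $k''(1)\ge0$, which proves the second claim. The function $rk'-k$ vanishes at $0$ and has derivative $rk''$, so it first rises and then falls. Its value at $1$ is $\frac{N-1}2-\log N$, which is positive for $N\ge4$. ∎

## 3. The Mean-Field Limit

### 3.1. Overview

We identify the limit as the unique minimizer of an energy on probability measures on $[0,\infty)$, namely

$$
I(\rho)=\iint J\,d\rho\,d\rho,\qquad J(x,y)=\frac{x+y}2-\frac\alpha2\log h(x,y)\ge\frac{x+y}4-C.
$$

We then repeat the computation (2.2).

### 3.2. Proof of Theorem 1.3

*Convergence.* The quantity $\mathcal F_d/d$ is the average of $J(x_i,x_j)$ over $i\ne j$. Integration against $\rho^{\otimes d}$ gives $\min\mathcal F_d/d\le\inf I$. The empirical measures $\rho_d$ of the minimizers have mean one, so they are tight. For every $K>0$,

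$$
\iint\min(J,K)\,d\rho_d\,d\rho_d\le\frac{d-1}d\inf I+\frac Kd.
$$

Letting $d\to\infty$ and then $K\to\infty$ shows that every limit point minimizes $I$.

*Discreteness.* Let $\rho$ minimize $I$. Since $J(0,0)=\infty$, we have $\rho(\{0\})=0$. The potential

$$
U(x)=x-\alpha\int\log h(x,y)\,d\rho(y)
$$

is real-analytic on $(0,\infty)$ and tends to $\infty$ at $\infty$. Varying $\rho$ toward $\delta_x$ gives $U(x)\ge\ell:=\int U\,d\rho$ for all $x>0$. Thus $U=\ell$ at each positive point of the support. The support is therefore bounded and can accumulate only at $0$.

By monotone convergence, $U(0+)=-2\int\log y\,d\rho(y)$. If the support accumulates at $0$, this equals $\ell$. Otherwise it is plainly finite. In both cases $\log y$ is $\rho$-integrable.

*Uniqueness.* Put $u=\frac N2\log(x/y)$. The product formula for $\sinh$ gives

$$
\log\frac{h(x,y)}{N(xy)^{(N-1)/2}}=\log\frac{\sinh u}{N\sinh(u/N)}
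=\int_0^\infty(1-\cos\xi u)\Big(\frac1{e^{\pi\xi}-1}-\frac1{e^{N\pi\xi}-1}\Big)\frac{2\,d\xi}\xi.
$$

The weight is positive. If $\eta\ne0$ is the difference of two minimizers, then $\eta$ has total mass zero, and Fourier uniqueness gives $\iint\log h\,d\eta\,d\eta<0$. The midpoint of the two minimizers has energy $\min I+\frac\alpha8\iint\log h\,d\eta\,d\eta$, which is impossible.

So $\rho_d$ converges to the unique minimizer $\rho$, and $\mu_N$ is its image under $x\mapsto x^{N/2}$. For $N=2,3$, Theorem 1.1 gives $\mu_N=\delta_1$.

*Accumulation at zero.* Let $N\ge4$. We have

$$
U(x)-U(0+)=x-\alpha\int k(x/y)\,d\rho(y). \tag{3.1}
$$

If there were a smallest atom $a$, the computation (2.2) would give $U(a)>U(0+)\ge\ell$. Hence the atoms accumulate at $0$, and $U(0+)=\ell$. In particular, (3.1) is nonnegative and vanishes at every atom.

Divide (3.1) by $x$ and let $x\to0$. Fatou's lemma gives $\alpha\int y^{-1}d\rho\le1$. Since $k(r)\le Cr$, dominated convergence along the atoms then gives equality. This is the last identity in (1.4). ∎

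## 4. The Potential in the Complex Plane

### 4.1. Overview

The potential has a minimum at each atom. We extend the resulting second-order inequality to the whole line by convexity, and use it to control the analytic continuation.

In Sections 4–6 we assume $N\ge12$. The positive constants $c,C$ depend only on $N$.

### 4.2. Notation

Write $z=t+iy$, and set

$$
t_j=\log s_j,\qquad \nu_j=\alpha m_js_j^{-p},\qquad r_j=r_j(z)=e^{p(z-t_j)}.
$$

By (1.4), $\sum\nu_j=1$. In these variables (3.1) becomes

$$
f(z)=e^{pz}-\alpha\sum_jm_jk(r_j).
$$

This function is holomorphic for $|y|<\pi$, nonnegative on $\mathbb R$, and zero at each $t_j$. Its derivative extends meromorphically to $\mathbb C$:

$$
g:=\frac{f'}p=e^{pz}\sum_j\nu_j\big(1-k'(r_j)\big)=\Phi-\Psi, \tag{4.1}
$$

where

$$
\Phi(z)=e^{pz}\sum_j\nu_j\frac{r_j}{r_j-1},\qquad \Psi(z)=N\alpha\sum_jm_j\frac{e^{2z}}{e^{2z}-s_j^2}.
$$

The function $\Psi$ has period $i\pi$. It is real on $y=0$, positive on $y=\pi/2$, and has nonpositive imaginary part in between.

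We measure sizes with

$$
\Pi(t)=\sum_{t_j\le t}\nu_j,\qquad L(t)=pt+\log\Pi(t).
$$

Note that $\Pi>0$ and $\Pi(t)\to0$ as $t\to-\infty$.

Finally, for $r=e^{pu}>0$ put $q=e^{-|u|/2}$, and define

$$
A(r)=(rk'(r))'=\frac1{(1-r)^2}\Big(1-\frac{N^2\sinh^2(u/N)}{\sinh^2u}\Big),\qquad b(r)=\frac{(1-q)^2}{(1-r)^2}.
$$

Both extend continuously to $r=1$, where $A(1)=(N^2-1)/12$. With $a=N/4\ge3$, we have $\sqrt{b(r)}=(1-r^a)/(1-r)$ on $(0,1]$. On this interval $b$ is increasing, $b(r)\ge1+2r$, and $b(1/r)=r^2b(r)$.

### 4.3. Estimates

The condition $f''\ge0$ at an atom reads

$$
\sum_j\nu_jA(r_j(t))\le1\qquad\text{for }t\in\{t_1,t_2,\dots\}. \tag{4.2}
$$

**Lemma 4.1.** *We have $b\le A$, and $\sum_j\nu_jb(r_j(t))\le1$ for every real $t$. Equivalently,*

$$
\sum_{t_j>t}\nu_j\big(b(r_j)-1\big)+\sum_{t_j\le t}\nu_jb(r_j)\le\Pi(t). \tag{4.3}
$$

**Lemma 4.2.** *The following hold for all real $t,t'$.*

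1. $|L(t)-L(t')|\le C(1+|t-t'|)$.
2. *$|g(z)|\le Ce^{L(t)}$ for $|y|\le3\pi/4$.*
3. *For $0<y\le N\pi/2$, the function $\Phi$ has no zeros and $2py-\pi\le\arg\Phi\le py$. If also $y\ge\pi/2$, then $ce^{L(t)}\le|\Phi(z)|\le Ce^{L(t)}$.*
4. *For $\pi\le y\le3\pi/2$, away from the poles $t_j+i\pi$,*
$$\operatorname{Im}g\ge\operatorname{Im}\Phi\ge ce^{L(t)},\qquad (y-\pi)|g|\le Ce^{L(t)}.$$

**Lemma 4.3.** *Let $\gamma_j=\frac N2\nu_j/\Pi(t_{j+1})$ and $T(t)=\sum_j\gamma_j\operatorname{sech}(t-t_j)$. Then $\gamma_j\le0.55$ and $T\le1.04$.*

### 4.4. Proofs of Lemmas

*Proof of Lemma 4.1.* We use $N\sinh(|u|/N)\le4\sinh(|u|/4)$ and $\tanh(|u|/2)\ge1-q$. They give

$$
\frac{N^2\sinh^2(u/N)}{\sinh^2u}\le\operatorname{sech}^2\frac u4\,\operatorname{sech}^2\frac u2
\le\frac{q\,\big(4-(2+q)(1-q)^2\big)}{(1+q)^2}=1-(1-q)^2.
$$

Thus $b\le A$, and (4.2) gives the asserted inequality at the atoms. Next,

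$$
\frac12\log b(e^{pu})=-\frac{|u|}4-\frac uN+\log\frac{\sinh(u/4)}{\sinh(u/N)}.
$$

The last term has second derivative $(N\sinh(u/N))^{-2}-(4\sinh(u/4))^{-2}\ge0$. Hence $b(e^{pu})$ is convex on each of $u\le0$ and $u\ge0$. On the latter it tends to zero, so it is nonincreasing there.

Consequently $\sum\nu_jb(r_j(t))$ is convex between consecutive atoms and nonincreasing on $[t_1,\infty)$. It is therefore at most $1$ everywhere. ∎

*Proof of Lemma 4.2.* From (4.3) and $b\ge1+2r$ we get

$$
\Pi(t)\le\sum_j\nu_j\min(1,|r_j|)\le2\Pi(t). \tag{4.4}
$$

In particular $\Pi(t+u)\le2e^{pu}\Pi(t)$ for $u\ge0$, which proves (1).

The rational function $1-k'$ vanishes at $0$, is bounded at $\infty$, and has simple poles at the nontrivial $N$th roots of unity. With (4.1) and (4.4), this gives (2) and the upper bound in (4).

For $0<y\le N\pi/2$, each $r_j/(r_j-1)$ has argument in $[py-\pi,0]$, a sector of opening less than $\pi$. For $y\ge\pi/2$, its modulus is comparable to $\min(1,|r_j|)$. Together with (4.4), this proves (3).

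It remains to bound $\operatorname{Im}\Phi$ from below, since $\operatorname{Im}\Psi\le0$ in the strip of (4). In that strip,

$$
\operatorname{Im}\Phi=e^{pt}\sin(py)\sum_j\nu_j\big(1-|1-r_j|^{-2}\big)\ge e^{pt}\sin(py)\sum_j\nu_j\big(1-b_0(|r_j|)\big), \tag{4.5}
$$

where $b_0(r)=|1-re^{2\pi i/N}|^{-2}$. Now $(1-q)^2=4q\sinh^2(u/4)\ge\frac14qN^2\sinh^2(u/N)$ and $N\sin(\pi/N)\ge2\sqrt2$. Therefore

$$
\frac b{b_0}=(1-q)^2\Big(1+\frac{\sin^2(\pi/N)}{\sinh^2(u/N)}\Big)\ge1+q^2>1.
$$

As $r\to0$, the ratio $(b-b_0)/(b-1)$ tends to $1-\cos(2\pi/N)>0$. As $r\to\infty$, we have $b\to0$. By compactness there are $\eta\in(0,1)$ and $c>0$ with

$$
1-b_0\ge(1-\eta)(1-b)+c\,\mathbf 1_{r\ge1}.
$$

By Lemma 4.1, the last sum in (4.5) is at least $c\,\Pi(t)$. ∎

*Proof of Lemma 4.3.* Apply (4.2) at $t_j$, using $A\ge1$ on $(0,1]$ and $A\ge0$ elsewhere. We obtain $(A(1)-1)\nu_j\le\Pi(t_{j+1})$. Hence

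$$
\gamma_j\le\frac{6N}{N^2-13}\le\frac{72}{131}<0.55.
$$

Fix $t$ and let $v_j=e^{-p|t-t_j|}$. We claim that

$$
\sum_j\frac{\nu_j}{\Pi(t_{j+1})}\,v_j^2\big(b(v_j)-1\big)\le1. \tag{4.6}
$$

If $t_j>t$, then $\Pi(t_{j+1})\ge\Pi(t)$, so the summand is at most $\nu_j(b(r_j)-1)/\Pi(t)$. If $t_j\le t$, Lemma 4.1 at the point $t_j$ and the monotonicity of $b$ on $(0,1]$ give

$$
\big(b(v_j)-1\big)\big(\Pi(t)-\Pi(t_{j+1})\big)\le\Pi(t_{j+1}).
$$

The summand is then at most $\nu_jv_j^2b(v_j)/\Pi(t)=\nu_jb(r_j)/\Pi(t)$. So (4.6) follows from (4.3).

For $n\ge1$ and $0<v<1$ we have $(1-v^n)/(1-v)\ge nv^{(n-1)/2}$. Taking $n=a-1$ and $n=a$ gives

$$
\sqrt{b(v)}-1\ge(a-1)v^{a/2},\qquad \sqrt{b(v)}+1\ge(a+1)v^{(a-1)/2}.
$$

Since $p(a+\frac32)=\frac12+\frac3N\le\frac34$, it follows that

$$
v_j^2\big(b(v_j)-1\big)\ge(a^2-1)e^{-3|t-t_j|/4}.
$$

Finally, $\max_u e^{3u/4}\operatorname{sech}u=7^{7/8}/4<1.38$. By (4.6),

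$$
T\le1.38\,\frac{8N}{N^2-16}\le1.38\cdot\frac34<1.04.\qquad ∎
$$

## 5. A Counting Identity

### 5.1. Overview

We use the sign of $\operatorname{Im}g$ on the line $y=\pi$ to factor $f$ and $g$. The factorization of $g$ relates the density of the atoms to a phase. The factorization of $f$ measures the set on which $f$ decreases.

Let $\Omega=\mathbb C\setminus(-\infty,0]$, and write $\tilde f(w)=f(\log w)$ and $\tilde g(w)=g(\log w)$. A *complete Bernstein function* is a holomorphic function on $\Omega$ that is positive on $(0,\infty)$ and has nonnegative imaginary part in the upper half-plane. The exponential representation of such a function $Q$ [17, Ch. 6] gives

$$
\frac d{dt}\log Q(e^t)=\int_{\mathbb R}\frac{\arg Q(-e^s+i0)}\pi\,\frac{ds}{4\cosh^2((t-s)/2)}\in[0,1]. \tag{5.1}
$$

If $W$ is holomorphic and has no zeros on $[t,0]\times[y_1,y_2]$, the Cauchy–Riemann equations give

$$
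\int_t^0\big(\arg W(s+iy_2)-\arg W(s+iy_1)\big)\,ds=\int_{y_1}^{y_2}\log\frac{|W(iy)|}{|W(t+iy)|}\,dy. \tag{5.2}
$$

We also use (5.2) when $W$ has zeros or poles on the lower edge. In those cases $\arg W$ is bounded and the right side converges absolutely, so the identity follows by passing to the limit.

### 5.2. Factorization and density

By Rolle's theorem, choose a zero $s_j'\in(s_{j+1},s_j)$ of $\tilde g$ for each $j$. Put $s_0=\infty$.

**Lemma 5.1.** *We have $\sum s_j<\infty$. There are finite numbers $\tau_j\in[s_j,s_{j-1}]$ and complete Bernstein functions $P,Q$ such that*

$$
\tilde f(w)=P(w)\prod_j\frac{(w-s_j)^2}{(w+s_j)(w+\tau_j)},\qquad
\tilde g(w)=Q(w)\prod_j\frac{(w-s_j)(w-s_j')}{(w+s_j)^2}. \tag{5.3}
$$

Thus $f'<0$ exactly on the intervals $(\log s_j',t_j)$. Let $\chi$ be the indicator of their union, and let $\theta(t)=\arg g(t+i\pi)\in(0,\pi)$. We use two smoothed densities of the atoms,

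$$
D(t)=2\sum_j\log\Big(1+\operatorname{sech}\frac{t-t_j}2\Big),\qquad Z(t)=\sum_j\operatorname{sech}(t-t_j)\le D(t).
$$

**Lemma 5.2.** *Uniformly for real $t$,*

$$
D(t)=L(t)+\int_t^0\Big(\frac\theta\pi+\chi\Big)ds+O(1). \tag{5.4}
$$

**Lemma 5.3.** *For $t\le0$,*

$$
\frac1\pi\int_t^0\arctan Z\,ds-C\log\big(2+Z(t)\big)\le\int_t^0\chi\,ds\le\frac{|t|}2+C\big(1+|\log Z(t)|\big).
$$

### 5.3. Proofs of Lemmas

*Proof of Lemma 5.1.* The function $\tilde f(w)/(1+w)$ is bounded in the right half-plane. The Blaschke condition gives $\sum s_j<\infty$, so the products in (5.3) converge.

Say that a holomorphic function $\varphi$ on $\Omega$, real on $(0,\infty)$, has *spectral measure* $\omega$ if

$$
\varphi'(w)=\int_0^\infty\frac{\omega(d\tau)}{(w+\tau)^2},
$$

where $\omega$ is real and the integral converges absolutely. Then

$$
\operatorname{Im}\varphi(w)=\operatorname{Im}w\int\frac{\omega(d\tau)}{|w+\tau|^2}. \tag{5.5}
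$$

If $\varphi(s)=0$ for some $s>0$, then $\varphi(w)=(w-s)\int(w+\tau)^{-1}(s+\tau)^{-1}\omega(d\tau)$. For $R(w)=(w+v)/(w-s)$ with $v>0$, differentiation shows that $\varphi R$ has spectral measure $R(-\tau)\,\omega(d\tau)$. This rule can be iterated.

Cauchy's formula applies to each term in the series for $\tilde f$ and $\tilde g$. The densities of $k(r_j)$ and $r_jk'(r_j)$ are $O((\tau/s_j)^p)$, so (1.4) allows us to sum. We find the spectral measures

$$
\omega_f=Y(\tau)\,d\tau,\qquad
\omega_g=\frac1\pi\operatorname{Im}\Phi(\log\tau+i\pi)\,d\tau-\frac{N\alpha}2\sum_jm_js_j\delta_{s_j},
$$

where $Y(\tau)=\frac1\pi\operatorname{Im}\tilde f(-\tau+i0)$ satisfies $|Y(\tau)|\le C\tau^p$.

On each interval $(s_j,s_{j-1})$, Lemma 4.2(4) gives

$$
\tau Y'(\tau)=\frac p\pi\operatorname{Im}\Phi(\log\tau+i\pi)>0.
$$

It also shows that $Y\to\infty$ at infinity. Choose $\tau_j$ so that $Y<0$ on $(s_j,\tau_j)$ and $Y>0$ on $(\tau_j,s_{j-1})$. Either interval is allowed to be empty. Set

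$$
R_n(w)=\prod_{j\le n}\frac{(w+s_j)(w+\tau_j)}{(w-s_j)^2}.
$$

Since $\tilde f$ vanishes to at least second order at each $s_j$, the function $\tilde fR_n$ has spectral density $R_n(-\tau)Y(\tau)$. This density is nonnegative for $\tau>s_n$. For $\tau<s_n$,

$$
0\le R_n(-\tau)\le\prod_{j\le n}\frac{\tau_j}{s_j}\le\frac{\tau_1}{s_n}.
$$

Its negative part therefore has mass $O(s_n^p)\to0$. By (5.5), the limit $P=\lim\tilde fR_n$ has nonnegative imaginary part in the upper half-plane.

For $\tilde g$, take instead

$$
R_n(w)=\prod_{j\le n}\frac{(w+s_j)^2}{(w-s_j)(w-s_j')}.
$$

Now $R_n(-\tau)$ is nonnegative, vanishes at $\tau=s_1,\dots,s_n$, and is at most $s_1/s_{n+1}$ for $\tau\le s_{n+1}$. The negative part of $R_n(-\tau)\,\omega_g$ has mass at most $C\sum_{j>n}m_j\to0$. Hence $Q=\lim\tilde gR_n$ also has nonnegative imaginary part in the upper half-plane.

Both limits tend to $+\infty$ along the positive axis. They are therefore nonconstant, and hence strictly increasing on $(0,\infty)$. We have $P\ge0$ there because $f\ge0$, and $Q(s_j)\ge0$ because $f''(t_j)\ge0$. Since $s_j\to0$, both functions are positive. ∎

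*Proof of Lemma 5.2.* We compute $\log Q(e^t)$ in two ways. The second product in (5.3) is positive on the negative axis, away from its poles. Thus $\arg Q(-e^s+i0)=\theta(s)$, and (5.1) gives

$$
\log Q(e^t)=-\frac1\pi\int_t^0\theta\,ds+O(1). \tag{5.6}
$$

On the other hand, $\log Q(e^z)$ has bounded imaginary part in $|y|<\pi$. Its real part is therefore the Poisson integral of its boundary values:

$$
\log Q(e^t)=\int_{\mathbb R}\frac{\log|Q(-e^s+i0)|}{2\pi\cosh((t-s)/2)}\,ds.
$$

With $\tau=e^s$, these boundary values are

$$
\log|g(s+i\pi)|+2\sum_j\log\frac{|\tau-s_j|}{\tau+s_j}+\sum_j\log\frac{\tau+s_j}{\tau+s_j'}.
$$

We treat the three terms in turn.

In the strip $\pi<y<3\pi/2$, the harmonic function $\operatorname{Re}\sqrt{g/i}$ is at least $\sqrt{|g|/2}$. Being positive, it dominates the Poisson integral of its boundary values. Hence

$$
\int_t^{t+1}|g(s+i\pi)|^{1/2}ds\le C|g(t+5\pi i/4)|^{1/2}\le Ce^{L(t)/2}.
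$$

With the lower bound in Lemma 4.2(4), this gives $\int_t^{t+1}\big|\log|g(s+i\pi)|-L(t)\big|\,ds\le C$. By Lemma 4.2(1), the first term contributes $L(t)+O(1)$.

The function $(w+s_j)/(\sqrt w+\sqrt{s_j})^2$ has bounded argument on $\Omega$ and boundary modulus $|\tau-s_j|/(\tau+s_j)$. Its value at $e^t$ is $\big(1+\operatorname{sech}\frac{t-t_j}2\big)^{-1}$. By monotone convergence, the second term contributes exactly $-D(t)$.

The third term equals

$$
\int_{\mathbb R}\frac{\chi(u)}{1+e^{s-u}}\,du=\int_s^0\chi\,du+O(1),
$$

so it contributes $\int_t^0\chi\,ds+O(1)$. Comparison with (5.6) shows that $D$ is finite and proves (5.4). ∎

*Proof of Lemma 5.3.* Let $M(z)=\sum_j1/\sinh(z-t_j)$. Logarithmic differentiation of (5.3) gives, with $w=e^t$,

$$
\frac{f'(t)}{f(t)}=2M(t)+\frac{wP'(w)}{P(w)}+\sum_j\Big(\frac w{w+s_j}-\frac w{w+\tau_j}\Big).
$$

The second term lies in $[0,1]$ by (5.1). So does the third, because the intervals $(s_j,\tau_j)$ are disjoint. Hence, almost everywhere,

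$$
\mathbf 1_{M<-1}\le\chi\le\mathbf 1_{M<0}. \tag{5.7}
$$

For $0<y\le\pi/2$, termwise estimates give

$$
Z(t)\sin y\le-\operatorname{Im}M(z)\le|M(z)|\le\frac{Z(t)}{\sin y},\qquad M(t+i\pi/2)=-iZ(t).
$$

It follows that $\frac12\sin^2y\le|M+1|\le(1+Z)/\sin y$.

Apply (5.2) to $M+1$ and to $M$ between the heights $0$ and $\pi/2$. Their arguments on the lower edge are $-\pi\mathbf 1_{M<-1}$ and $-\pi\mathbf 1_{M<0}$. On the upper edge they are $-\arctan Z$ and $-\pi/2$. The right sides of (5.2) are $O(\log(2+Z(t)))$ and $O(1+|\log Z(t)|)$ respectively. The lemma now follows from (5.7). ∎

## 6. Proof of Theorem 1.4

### 6.1. Overview

We first show that the atoms become dense on the logarithmic scale. Their many zeros then force $g$ to be small, which determines $\Phi$ and the terms of (5.4). Throughout, $t\le0$.

Let $\vartheta(t)=\arg g(t+3\pi i/2)\in(0,\pi)$. By Lemma 4.2(4), formula (5.2) for $g$ gives $\int_t^0(\vartheta-\theta)\,ds=-\frac\pi2L(t)+O(1)$. Thus (5.4) becomes

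$$
D(t)=\frac32L(t)+\int_t^0\Big(\frac\vartheta\pi+\chi\Big)ds+O(1). \tag{6.1}
$$

### 6.2. The atoms become dense

On the line $y=3\pi/2$ we have $\Psi>0$ and $\operatorname{Im}\Phi>0$, so $\vartheta\ge\arg\Phi$. On the line $y=N\pi/2$ we have $\arg\Phi=\pi$. Applying (5.2) to $\Phi$ between these lines gives

$$
\frac1\pi\int_t^0\vartheta\,ds\ge|t|+\frac{N-3}2L(t)-C.
$$

Since $\frac N2L(t)=-|t|+\frac N2\log\Pi(t)$, equation (6.1) yields

$$
D(t)\ge\int_t^0\chi\,ds-\frac N2\log\frac1{\Pi(t)}-C. \tag{6.2}
$$

By Lemma 4.3, $Z\ge T/0.55$ and $T\le1.04$. Since $1.04/0.55>\sqrt3$ and $\arctan$ is concave,

$$
\arctan Z\ge\frac T{1.04}\arctan\frac{1.04}{0.55}\ge(1+\varepsilon)T,\qquad \varepsilon:=\frac{\pi/3}{1.04}-1>0.
$$

Further, $\int_{\mathbb R}\operatorname{sech}=\pi$ and $\gamma_j\ge\frac N2\log\big(\Pi(t_j)/\Pi(t_{j+1})\big)$. Therefore

$$
\frac1\pi\int_t^0T\,ds\ge\sum_{t_j>t}\gamma_j-C\big(T(t)+T(0)\big)\ge\frac N2\log\frac1{\Pi(t)}-C.
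$$

Combining these bounds with Lemma 5.3, (6.2) and $Z\le D$, we obtain

$$
D(t)+C\log\big(2+D(t)\big)\ge\frac{\varepsilon N}2\log\frac1{\Pi(t)}-C.
$$

Hence $D(t)\to\infty$ as $t\to-\infty$.

By (5.4) and Lemma 4.2(1), $|D(t+u)-D(t)|\le C(1+|u|)$. So each interval $[t+n,t+n+1]$ contains at most $C(D(t)+1+|n|)$ atoms. For a sufficiently large fixed $B$, the atoms outside $[t-B,t+B]$ then contribute at most $\frac12D(t)+C$ to $D(t)$. That interval must contain at least $cD(t)-C$ atoms. In particular, $Z(t)\to\infty$.

Each of these atoms is a zero of $g$. Apply the Poisson–Jensen inequality in the rectangle $|\operatorname{Re}z-t|<B+1$, $|y|<3\pi/4$. Its Green function with pole at $t+i\pi/2$ is at least $c$ on $[t-B,t+B]$. By Lemma 4.2(2),

$$
|g(t+i\pi/2)|\le Ce^{L(t)-cD(t)}. \tag{6.3}
$$

### 6.3. The locations of the atoms

On $y=\pi/2$, estimate (6.3) and Lemma 4.2(3) give

$$
\Psi/\Phi=1+O(e^{-cD}),\qquad \arg\Phi=O(e^{-cD}). \tag{6.4}
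$$

Define

$$
\Lambda(z)=\log\Phi(z)-\alpha(z-i\pi/2).
$$

Because $\alpha=2/(N-1)$, this function is real on $y=N\pi/2$. By reflection it is holomorphic on $0<y<N\pi$, with bounded imaginary part.

By (6.4) and the Poisson formula, $\operatorname{Im}\Lambda\to0$ as $t\to-\infty$, uniformly for $\pi/2\le y\le N\pi/2$. The translates of $\Lambda'$ form a normal family on $0<y<N\pi$. It follows that

$$
\Lambda'(t+iy)\to0\qquad\text{locally uniformly in }y\in(0,N\pi). \tag{6.5}
$$

We can now evaluate each term of (6.1). First, (6.5) and Lemma 4.2(3) give $L(t)=\alpha t+o(|t|)$. Second, (6.4), (6.5) and the periodicity of $\Psi$ give

$$
\frac{g(t+3\pi i/2)}{\Phi(t+i\pi/2)}\to e^{i\pi\alpha}-1,\qquad\text{so}\qquad\vartheta(t)\to\frac{\pi(1+\alpha)}2.
$$

Third, $Z(t)\to\infty$ and $Z(t)\le D(t)=O(|t|)$, so Lemma 5.3 gives $\int_t^0\chi\,ds\sim|t|/2$. Therefore

$$
D(t)\sim\Big(-\frac{3\alpha}2+\frac{1+\alpha}2+\frac12\Big)|t|=(1-\alpha)|t|. \tag{6.6}
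$$

The kernel that defines $D$ has total mass

$$
2\int_{\mathbb R}\log\Big(1+\operatorname{sech}\frac u2\Big)du=8\int_0^1\log\frac{(1+v)^2}{1+v^2}\,\frac{dv}v=\pi^2.
$$

The kernel is comparable to $e^{-|u|/2}$, and so are its tail integrals. With $n(t)=\#\{j:t_j\ge t\}$, this gives

$$
\pi^2n(t)=\int_t^\infty D\,ds+O(D(t))\sim\frac{1-\alpha}2\,t^2.
$$

Taking $t=t_j$ and using $1-\alpha=(N-3)/(N-1)$ proves (1.6).

### 6.4. The mass near zero

By (6.4) and (6.6), $\operatorname{Im}\Lambda$ decays exponentially on $y=\pi/2$ as $t\to-\infty$. By the Poisson formula and reflection, it also decays exponentially throughout $\pi/2\le y\le N\pi-\pi/2$. Thus $\Lambda'$ is integrable at $-\infty$ along $y=N\pi/2$, and $\Lambda$ has a real limit on that line. By (6.5), it has the same limit on $y=\pi/2$.

Now (6.4) shows that $e^{-\alpha t}\Psi(t+i\pi/2)$ has a positive finite limit. In other words, for some $C_0>0$,

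$$
\int\frac{\sigma^2}{\sigma^2+s^2}\,d\mu_N(s)\sim C_0\sigma^\alpha\qquad(\sigma\to0).
$$

For a positive measure and $0<\alpha<2$, Karamata's Tauberian theorem for Stieltjes transforms [4, §1.7] states that this relation implies

$$
\mu_N([0,\sigma])\sim C_0\,\frac{\sin(\pi\alpha/2)}{\pi\alpha/2}\,\sigma^\alpha.
$$

This is (1.5). ∎

## 7. Discussion

### 7.1. Intermediate depths

Theorems 1.1–1.3 locate the transitions in depth exactly. The hypothesis $N\ge12$ in Theorem 1.4 comes from our method. Its main use is the numerical comparison in Section 6.2, which rules out a bounded density of atoms on the logarithmic scale. The growth rate $1-\alpha$ in (6.6) is positive precisely for $N>3$. This agrees with the threshold in Theorem 1.3 and suggests that (1.5) and (1.6) hold for all $N\ge4$.

### 7.2. The smallest positive singular value

Theorem 1.4 lets $d\to\infty$ before $\sigma\to0$. Setting the mass in (1.5) equal to $1/d$ suggests that $\sigma_{d-1}/\sigma_\star$ has order $d^{-(N-1)/2}$ at a minimizer. A proof would require estimates that are uniform in the width, and we leave this open.
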